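\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{titlesec}
\titleformat{\subsection}[runin]{\normalfont\bfseries}{\thesubsection.}{0.5em}{}[.]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\cmp}[1]{\langle #1\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Global Convergence of the Undamped Semismooth Newton Method for Tikhonov Functionals with Sparsity Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

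\begin{document}
\maketitle

\begin{abstract}
The semismooth Newton method of Griesse and Lorenz minimizes Tikhonov functionals with a weighted $\ell^1$ penalty and is known to converge locally.
We prove that the unmodified method reaches the exact minimizer from every starting point in at most $2N+1$ steps, provided that the inverse of the $N\times N$ matrix $K^*K$ is an H-matrix whose diagonal entries do not exceed the thresholding parameter.
This covers inverse integration, Abel's equation and discrete Riesz potentials, whatever their condition number.
A version in $\ell^2$ admits compact operators.
For arbitrary injective operators the same argument enlarges the radius of local convergence.
Examples show that the hypotheses and the number of steps are close to optimal.
\end{abstract}

\section{Introduction}

The subject of this paper is the Newton iteration of Griesse and Lorenz~\cite{GL} for the problem
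\begin{equation}\label{eq:problem}
  \text{Minimize}\quad \frac12\norm{Ku-f}_\HH^2+\sum_{k\in\NN} w_k|u_k|\quad\text{over } u\in\ell^2(\NN).
\end{equation}
The index set $\NN$ is either $\N$ or $\{1,\dots,N\}$.
As in~\cite{GL}, $K$ is a bounded injective operator into a real Hilbert space $\HH$, the data $f$ lie in $\HH$, and $w_k\ge w_0>0$.

The iteration applies full Newton steps to a thresholding equation that contains a parameter $\gamma>0$.
By \cite[Theorem~3.13]{GL} it converges superlinearly from some ball around the minimizer.
The size of this ball and the behavior outside it were left open \cite[Remark~3.14]{GL}, although experiments with inverse integration showed convergence from many starting points when $\gamma$ was well chosen.

Later work obtained global convergence by changing the method.
Hans and Raasch~\cite{HR,HR2} damp a B-semismooth Newton step, and Milzarek and Ulbrich~\cite{MU} use a filter.
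Other authors add continuation under compressed sensing hypotheses~\cite{FJL}, an augmented Lagrangian or proximal outer loop~\cite{LST,Deng}, or an adaptive regularization of the Newton system~\cite{LeAP}.

The plain iteration is a primal-dual active set method for a problem with two-sided bounds.
Such methods can cycle for P-matrices of order three~\cite{BG}, even symmetric positive definite ones~\cite{CHR}, so a global theorem needs some hypothesis on $K$.
For \emph{one-sided} bounds, global convergence is known for M-matrices and their small perturbations~\cite{HIK}, with a linear bound on the number of steps in the M-matrix case~\cite{Kanzow,BMZ}.
These proofs use monotonicity of the iterates, which is lost with two-sided bounds.
For that case, nested iterations were introduced~\cite{KKT,BMZ}.
The results closest to ours are the sufficient conditions of diagonal dominance type of Ito and Kunisch~\cite{IK}; see also \cite{KR,RR}.
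As far as we know, no earlier result covers all H-matrices, even for one-sided bounds, or the discrete Laplacian with two-sided bounds.
Problems with H-matrices can be solved with a linear number of pivots, but by a different, parametric algorithm~\cite{PC,PH}.

We leave the algorithm of~\cite{GL} unchanged and prove the following.
\begin{itemize}
\item If $(K^*K)^{-1}$ is an H-matrix of order $N$ and $\gamma$ is at least its largest diagonal entry, the minimizer is found in at most $2N+1$ steps, for all data, weights and starting points.
In $\ell^2$, termination holds from every starting point once $\gamma$ is large enough (Theorem~\ref{thm:global}).
\item For every injective $K$, the radius of convergence is unaffected by nearly degenerate indices that form an H-matrix block.
Any two indices do so (Theorem~\ref{thm:local}).
This statement contains the theorem of~\cite{GL}.
\end{itemize}
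For inverse integration our condition reads $\gamma\ge2N^2$, and cycles exist for all $\gamma<2N^2\cos^2\frac{\pi}{2N+1}$.
The convergence experiments in~\cite{GL} use $N=500$ and $\gamma=5\cdot10^5$, which is exactly $2N^2$.

The proofs use neither a merit function nor monotonicity.
We apply a maximum principle to the oscillation of each coordinate over all \emph{future} iterates.
It shows that in every step before termination some index enters or leaves a bound for the last time.
Counting steps by settling one index at a time is a familiar device~\cite{BMZ,RR}; the oscillation argument appears to be new.

Section~\ref{sec:opt} rewrites the optimality conditions and introduces the class of operators.
The convergence theory is in Section~\ref{sec:ssn}.
Section~\ref{sec:examples} contains applications and counterexamples.

\subsection*{Notation}
We write $M=K^*K$ and denote the norm of $\ell^2$ by $\norm{\cdot}$.
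Subvectors and submatrices are written $u_J$ and $M_{JJ}$.
Since $K$ is injective, $M_{JJ}$ is positive definite for finite $J$; its inverse is $M_{JJ}^{-1}$.
Inequalities between vectors hold entrywise, $x_+=\max\{x,0\}$, and $\eps$ always stands for a sign $\pm1$.

\section{Optimality Conditions}\label{sec:opt}

Put
\[
  q(u)=K^*(f-Ku),\qquad z(u)=u+\gamma q(u).
\]
By \cite[Proposition~2.3, Corollary~2.4]{GL}, problem~\eqref{eq:problem} has a unique minimizer $\bar u$, it is finitely supported, and it is the only solution of
\begin{equation}\label{eq:F}
  \mathcal F(u)_k:=u_k-\bigl(|z_k(u)|-\gamma w_k\bigr)_+\sgn z_k(u)=0,\qquad k\in\NN .
\end{equation}
Equivalently,
\begin{equation}\label{eq:kkt}
  |q_k(u)|\le w_k\ \text{ for all } k,\qquad q_k(u)=w_k\sgn u_k\ \text{ if } u_k\ne0 .
\end{equation}
Thus $q$ is subject to two-sided bounds, and $u$ is the multiplier.
We treat $q$ as the unknown, which brings in the inverse of $M$.

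\begin{lemma}\label{lem:reduce}
Let $J\subset T$ be finite and $B=(M_{TT}^{-1})_{JJ}$.
Suppose that $u,u'$ vanish outside $T$ and that $q=q(u)$ and $q'=q(u')$ agree on $T\setminus J$.
Then
\[
  (u-u')_J=-B(q-q')_J,\qquad \norm{u-u'}\le\norm{M_{TT}^{-1}}\,\norm{(q-q')_J}.
\]
\end{lemma}
\begin{proof}
Both claims follow from $(u-u')_T=-M_{TT}^{-1}(q-q')_T$.
\end{proof}

Let $B$ be a square matrix with positive diagonal.
Its \emph{comparison matrix} $\cmp B$ has the entries $B_{kk}$ on the diagonal and $-|B_{kj}|$ elsewhere.
One calls $B$ an \emph{H-matrix} if there are vectors $g,h>0$ with
\begin{equation}\label{eq:H}
  \cmp B h\ge g .
\end{equation}
We need only one consequence, the maximum principle:
\begin{equation}\label{eq:max}
  \text{if $\omega\ge0$ and $k$ maximizes $\omega_k/h_k$, then}\quad (\cmp B\omega)_k\ge g_k\,\omega_k/h_k .
\end{equation}
It follows by inserting $\omega_j\le h_j\omega_k/h_k$ into the $k$th row.

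A \emph{Stieltjes matrix} is a symmetric positive definite matrix with nonpositive off-diagonal entries.
Its inverse is entrywise nonnegative \cite[Chapter~6]{BP}, so it is an H-matrix with $h=B^{-1}g$ for any $g>0$.
Every symmetric positive definite matrix of order at most two is an H-matrix as well, with $h_k=B_{kk}^{-1/2}$.

\begin{definition}\label{def:dominant}
For $\NN=\{1,\dots,N\}$ we call $K$ \emph{inversely dominant} if $M^{-1}$ is an H-matrix.
For $\NN=\N$ we call $K$ inversely dominant if there are positive sequences $g,h$ with $h_k\to0$ such that every finite set of indices lies in a finite set $J$ with
\begin{equation}\label{eq:dominant}
  \cmp{M_{JJ}^{-1}}\,h_J\ge g_J .
\end{equation}
\end{definition}

\begin{proposition}\label{prop:stieltjes}
Let $\NN=\N$. If $M_{JJ}^{-1}$ is a Stieltjes matrix for every finite $J$, then $K$ is inversely dominant.
\end{proposition}
\begin{proof}
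All entries of $M$ are nonnegative.
Choose a positive $g\in\ell^2$ and set $h=Mg\in\ell^2$, so that $h_k\ge M_{kk}g_k>0$.
Let $J$ be finite, $j\notin J$, and let $B'$ be the inverse of the principal submatrix of $M$ on $J\cup\{j\}$.
Then $M_{JJ}B'_{Jj}+M_{Jj}B'_{jj}=0$, and hence $M_{JJ}^{-1}M_{Jj}=-B'_{Jj}/B'_{jj}\ge0$.
Consequently
\[
  \cmp{M_{JJ}^{-1}}h_J=M_{JJ}^{-1}h_J=g_J+\sum_{j\notin J}g_j\,M_{JJ}^{-1}M_{Jj}\ge g_J. \qedhere
\]
\end{proof}

\section{Semismooth Newton Method}\label{sec:ssn}

\subsection{Active set form}
For a finitely supported $s\in\{-1,0,1\}^\NN$ let $U(s)$ be the unique vector $u$ with
\[
  u_k=0\ \text{ if } s_k=0,\qquad q_k(u)=s_kw_k\ \text{ if } s_k\ne0 .
\]
It is computed from $M_{AA}u_A=(K^*f-sw)_A$, where $A=\supp s$.
The generalized derivative of $\mathcal F$ used in \cite[Proposition~3.7]{GL} has the rows of $\gamma M$ where $|z_k(u)|>\gamma w_k$, and the rows of the identity elsewhere.
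On these two sets $\mathcal F(u)_k$ equals $\gamma(w_k\sgn z_k(u)-q_k(u))$ and $u_k$, respectively.
The Newton iteration of~\cite{GL} therefore reads
\begin{equation}\label{eq:newton}
  s^{n+1}_k=\begin{cases}\sgn z_k(u^n)&\text{if } |z_k(u^n)|>\gamma w_k,\\ 0&\text{otherwise,}\end{cases}
  \qquad u^{n+1}=U(s^{n+1}),
\end{equation}
with $u^0\in\ell^2$ given.
Each $s^n$ is finitely supported because $z(u^{n-1})\in\ell^2$.
We write $q^n=q(u^n)$ and let the iteration run forever.
Once it has reached $\bar u$ it stays there, as $\mathcal F(\bar u)=0$.

\begin{lemma}\label{lem:rule}
Let $n\ge1$.
\begin{enumerate}
\item[(i)] If $s^n_k=0$, then $s^{n+1}_k=\eps$ if and only if $\eps q^n_k>w_k$.
\item[(ii)] If $s^n_k=\eps$, then $s^{n+1}_k=\eps$ if and only if $\eps u^n_k>0$, and $s^{n+1}_k=-\eps$ if and only if $\eps u^n_k<-2\gamma w_k$.
\item[(iii)] If $u^{n+1}=u^n$, then $u^n=\bar u$.
\end{enumerate}
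\end{lemma}
\begin{proof}
We have $z_k(u^n)=\gamma q^n_k$ in case (i) and $z_k(u^n)=u^n_k+\gamma\eps w_k$ in case (ii).
This gives the first two claims.
If $u^n$ violates \eqref{eq:kkt} at $k$, then either $s^n_k=0$ and $|q^n_k|>w_k$, or $s^n_k=\eps$ and $\eps u^n_k<0$.
By (i) and (ii), the next step changes $u_k$ or $q_k$.
\end{proof}

A transition $s^{n+1}_k=-s^n_k\ne0$ will be called a \emph{jump} at $k$.

\subsection{Oscillation of the iterates}
The following setting serves both the global and the local theorem.

\begin{definition}\label{def:confined}
Let $\emptyset\ne J\subset T$ be finite, $B=(M_{TT}^{-1})_{JJ}$ and $2\le m\le\infty$.
The iteration is \emph{confined to $(J,T)$ up to step $m$} if the vectors $s^n$, $1\le n\le m$, satisfy three conditions:
they vanish outside $T$; on $T\setminus J$ their entries are nonzero and independent of $n$; and jumps between them occur only at indices $k\in J$ with $B_{kk}\le\gamma$.
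\end{definition}

Throughout this subsection the iteration is confined in this sense.
For $k\in J$ and $1\le n\le m$ we define
\[
  c^n_k=q^n_k+u^n_k/B_{kk}.
\]
Lemma~\ref{lem:reduce} shows that $c_k$ responds only to the other coordinates of $q$:
\begin{equation}\label{eq:c}
  B_{kk}\,(c^n_k-c^{n'}_k)=-\sum_{j\in J\setminus\{k\}}B_{kj}\,(q^n_j-q^{n'}_j).
\end{equation}
It also governs the choice of the next sign.

\begin{lemma}\label{lem:switch}
Let $k\in J$ and $1\le n<m$.
\begin{enumerate}
\item[(i)] If $s^{n+1}_k=\eps$, then $\eps c^n_k>w_k$.
\item[(ii)] If $s^{n+1}_k\ne\eps$ and $s^n_k\ne-\eps$, then $\eps c^n_k\le w_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $s^n_k=0$, then $c^n_k=q^n_k$.
If $s^n_k=\eps$, then $\eps c^n_k=w_k+\eps u^n_k/B_{kk}$.
In both cases Lemma~\ref{lem:rule} says that $s^{n+1}_k=\eps$ is equivalent to $\eps c^n_k>w_k$.
There remains claim (i) for $s^n_k=-\eps$.
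This is a jump, so $B_{kk}\le\gamma$ and $\eps u^n_k>2\gamma w_k$.
Hence $\eps c^n_k=-w_k+\eps u^n_k/B_{kk}>w_k$.
\end{proof}

Now fix $t$ with $1\le t<m$ and consider the window $W=\{n\in\N: t\le n\le m\}$.
For $k\in J$ put
\[
  \omega_k=\max_{n\in W}q^n_k-\min_{n\in W}q^n_k,\qquad
  C_k=\Bigl[\min_{n\in W}c^n_k,\ \max_{n\in W}c^n_k\Bigr].
\]
The extrema exist because only finitely many sign vectors are supported in $T$.
By \eqref{eq:c}, the length $|C_k|$ satisfies $B_{kk}|C_k|\le\sum_{j\ne k}|B_{kj}|\,\omega_j$, that is,
\begin{equation}\label{eq:osc}
  (\cmp B\omega)_k\le B_{kk}\,(\omega_k-|C_k|).
\end{equation}
Let $\chi_{k,\eps}(n)$ be $1$ if $s^n_k=\eps$ and $0$ otherwise.
We say that the pair $(k,\eps)$ \emph{settles at $t$} if $\chi_{k,\eps}(t)\ne\chi_{k,\eps}(t+1)$ and $\chi_{k,\eps}$ is constant on $W\setminus\{t\}$.

\begin{lemma}\label{lem:key}
If $k\in J$ and neither $(k,1)$ nor $(k,-1)$ settles at $t$, then $(\cmp B\omega)_k\le0$.
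\end{lemma}
\begin{proof}
By \eqref{eq:osc} it suffices to prove $\omega_k\le|C_k|$.
If $s^n_k$ has the same nonzero value for all $n\in W$, then $\omega_k=0$.
Otherwise we show that $q^n_k\in C_k$ for all $n\in W$.
For $s^n_k=0$ this holds because $q^n_k=c^n_k$.
So let $\eps$ be a sign that $s_k$ takes somewhere in $W$.
We have to show $\eps w_k\in C_k$.

The function $\chi_{k,\eps}$ is not constant on $W$.
Since $(k,\eps)$ does not settle at $t$, it is not constant on $W\setminus\{t\}$ either.
Hence there are $n,n'$ with $t\le n,n'<m$ and
\[
  s^{n+1}_k=\eps,\qquad s^{n'+1}_k\ne\eps .
\]
Lemma~\ref{lem:switch}(i) gives $\eps c^n_k>w_k$.
If $s^{n'}_k\ne-\eps$, then $\eps c^{n'}_k\le w_k$ by Lemma~\ref{lem:switch}(ii).
If $s^{n'}_k=-\eps$, the sign $-\eps$ is also taken in $W$.
The argument that produced $n$, applied to $-\eps$, then yields $n''\in W$ with $\eps c^{n''}_k<-w_k$.
In either case $\eps w_k$ lies between two points of $C_k$.
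\end{proof}

\begin{proposition}\label{prop:count}
Let the iteration be confined to $(J,T)$ with $m=\infty$, and let $B$ be an H-matrix.
Let $\nu$ be the number of pairs $(k,\eps)$ with $k\in J$ and $s^n_k=\eps$ for some $n\ge1$.
Then $u^n=\bar u$ for all $n\ge\nu+1$.
\end{proposition}
\begin{proof}
Only these $\nu$ pairs can settle, and each settles for at most one value of $t$.
So there is a $t\in\{1,\dots,\nu+1\}$ at which no pair settles.
For this $t$, Lemma~\ref{lem:key} gives $\cmp B\omega\le0$, and \eqref{eq:max} gives $\omega=0$.
In particular $q^{t+1}_J=q^t_J$.
Now $u^{t+1}=u^t$ by Lemma~\ref{lem:reduce}, and $u^t=\bar u$ by Lemma~\ref{lem:rule}(iii).
\end{proof}

To verify confinement we need a bound on the iterates that depends on the first step only.

\begin{proposition}\label{prop:bound}
Let the iteration be confined to $(J,T)$ up to step $m$, and let $B$ satisfy \eqref{eq:H}.
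Put
\begin{equation}\label{eq:theta}
  \theta_J=\max_{k\in J}\ \max\Bigl\{\frac{(|q^1_k|-w_k)_+}{h_k},\ \frac{(-s^1_ku^1_k)_+}{g_k}\Bigr\}.
\end{equation}
Then $|q^n_k-q^1_k|\le\theta_Jh_k$ for $k\in J$ and $1\le n\le m$.
\end{proposition}
\begin{proof}
Take $t=1$ and let $k$ maximize $\omega_k/h_k$.
We must show $\omega_k/h_k\le\theta_J$ and may assume $\omega_k>0$.
Then $(\cmp B\omega)_k>0$ by \eqref{eq:max}.
According to Lemma~\ref{lem:key}, one of the pairs $(k,\pm1)$ settles at $1$.
In particular $s^1_k\ne s^2_k$.

Suppose that $s^1_k=0$ and $s^2_k=\eps$.
The settling pair must be $(k,\eps)$, so $q^n_k=\eps w_k$ for $2\le n\le m$.
As $\eps q^1_k>w_k$, we get $\omega_k=|q^1_k|-w_k\le\theta_Jh_k$.

Suppose that $s^1_k=\eps$.
Then $\eps u^1_k\le0$ by Lemma~\ref{lem:rule}(ii).
Let $C'$ be the convex hull of $C_k\cup\{\eps w_k\}$.
From $c^1_k=\eps w_k+u^1_k/B_{kk}$ we obtain $|C'|\le|C_k|+|u^1_k|/B_{kk}$.
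The interval $C'$ contains every $q^n_k$ with $n\in W$.
This is clear if $s^n_k\in\{0,\eps\}$.
If $s^n_k=-\eps$, then $n\ge2$ and $\eps c^{n-1}_k<-w_k$ by Lemma~\ref{lem:switch}(i), so $-\eps w_k\in C'$.
Hence $\omega_k\le|C'|$, and \eqref{eq:max} and \eqref{eq:osc} give
\[
  g_k\,\omega_k/h_k\le(\cmp B\omega)_k\le|u^1_k|=(-s^1_ku^1_k)_+ . \qedhere
\]
\end{proof}

\subsection{Global convergence}
Let $\NN=\N$ and let $g,h$ be as in Definition~\ref{def:dominant}.
We define $\theta$ by \eqref{eq:theta} with the maximum taken over all $k\in\N$; only finitely many terms are nonzero.
Since $q^1_k\to0$ and $h_k\to0$, the set
\[
  E=\{k\in\N:\ |q^1_k|+\theta h_k\ge w_k\}
\]
is finite. It is known after the first Newton step.

\begin{theorem}\label{thm:global}
Let $K$ be inversely dominant, and let $f$, $w$ and $u^0$ be arbitrary.
\begin{enumerate}
\item[(i)] If $\NN=\{1,\dots,N\}$ and $\gamma\ge\max_k(M^{-1})_{kk}$, then $u^n=\bar u$ for all $n\ge2N+1$.
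\item[(ii)] If $\NN=\N$, there is a $\gamma_0$ such that for every $\gamma\ge\gamma_0$ all $s^n$ are supported in $E$, and $u^n=\bar u$ for all $n\ge2|E|+1$.
If the diagonal entries of the matrices $M_{JJ}^{-1}$ in \eqref{eq:dominant} have a common upper bound, this bound serves as $\gamma_0$ for all $f$, $w$ and $u^0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The iteration is confined to $(\NN,\NN)$ with $m=\infty$ and $B=M^{-1}$.
Proposition~\ref{prop:count} applies with $\nu\le2N$.

(ii) For $\gamma\ge1$, the vector $s^1$ is supported in the finite set $\{k:|u^0_k|+|q^0_k|>w_0\}$.
The set $E$ depends on $\gamma$ only through $s^1$.
Therefore the union $E^*$ of the sets $E$ over all $\gamma\ge1$ is finite.
Put
\[
  \gamma_0=\max\Bigl\{1,\ \frac1{2w_0}\max_{\supp s\subset E^*}\norm{U(s)}_\infty\Bigr\}
\]
and let $\gamma\ge\gamma_0$.
By Lemma~\ref{lem:rule}(ii), there is no jump from $s^n$ to $s^{n+1}$ whenever $\supp s^n\subset E$.

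We prove $\supp s^n\subset E$ by induction.
It holds for $n=1$, because $|q^1_k|=w_k$ on $\supp s^1$.
Assume it for all $n<m$.
Choose a finite $J$ that satisfies \eqref{eq:dominant} and contains the supports of $s^1,\dots,s^m$.
The iteration is confined to $(J,J)$ up to step $m$.
For $k\in\supp s^m$, Proposition~\ref{prop:bound} gives
\[
  w_k=|q^m_k|\le|q^1_k|+\theta h_k ,
\]
so $k\in E$. This completes the induction.

Finally choose $J\supset E$ with \eqref{eq:dominant}.
The iteration is confined to $(J,J)$ with $m=\infty$, and Proposition~\ref{prop:count} applies with $\nu\le2|E|$.
If $\gamma$ bounds the diagonal entries of all the matrices $M_{JJ}^{-1}$ involved, Definition~\ref{def:confined} permits every jump, and the same induction works without excluding them.
\end{proof}

\begin{remark}\label{rem:global}
\begin{enumerate}
\item[(i)] For compact $K$, the dependence of $\gamma_0$ on $u^0$ cannot be avoided in general.
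Let $M$ be diagonal with $M_{kk}\to0$, and let $f=0$.
Given $\gamma$, pick $k$ with $2\gamma M_{kk}<1$.
Then $u^0=w_ke_k/M_{kk}$ leads to $u^n=(-1)^nu^0$.
The restriction disappears if one replaces each jump by $s^{n+1}_k=0$.
The proofs above apply to this variant and give the conclusions of Theorem~\ref{thm:global} for all $\gamma>0$ and all $u^0$.
\item[(ii)] The symmetry of $B$ has not been used.
Let $B$ be any H-matrix of order $N$ with positive diagonal, and consider \eqref{eq:kkt} together with $u=y-Bq$.
After a shift of $q$, this is the general double obstacle problem for $B$.
The principal submatrices of $B$ are nonsingular, so each sign vector determines one pair $(u,q)$.
The proof of Proposition~\ref{prop:count} shows that the primal-dual active set method~\eqref{eq:newton} needs at most $2N+1$ steps if $\gamma\ge\max_kB_{kk}$.
With one-sided bounds only one sign occurs and there are no jumps.
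Thus $N+1$ steps suffice for every linear complementarity problem with such a matrix.
\end{enumerate}
\end{remark}

\subsection{Local convergence for arbitrary operators}
We now assume only that $K$ is injective.
Let $S=\supp\bar u$, $\bar q=q(\bar u)$ and $\bar z=z(\bar u)$.
The \emph{gap} of the index $k$ is
\[
  \delta_k=\bigl||\bar z_k|-\gamma w_k\bigr|
  =\begin{cases}|\bar u_k|,&k\in S,\\ \gamma\,(w_k-|\bar q_k|),&k\notin S.\end{cases}
\]
All but finitely many gaps exceed $\gamma w_0/2$.
The argument in~\cite{GL} yields a radius of the order of the smallest positive gap.
The next theorem allows one to disregard small gaps.

\begin{theorem}\label{thm:local}
Let $J$ be finite, $T=J\cup S$, and $\delta=\min\{\gamma w_0,\ \inf_{k\notin J}\delta_k\}$.
Suppose that $(M_{TT}^{-1})_{JJ}$ is an H-matrix, or that $\delta_k=0$ for all $k\in J$.
Then there is a constant $C$, depending only on $K$, $\gamma$, $J$ and $S$, such that
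\[
  \norm{u^0-\bar u}<\delta/C\quad\text{implies}\quad u^n=\bar u\ \text{ for all } n\ge|J|+1 .
\]
\end{theorem}
\begin{proof}
Put $L=1+\gamma\norm M$ and call $u$ \emph{close} if $L\norm{u-\bar u}<\delta$.
If $u^n$ is close, then $|z_k(u^n)-\bar z_k|<\delta$ for all $k$, and therefore
\begin{equation}\label{eq:close}
  s^{n+1}_k=\sgn\bar u_k\ \text{ for } k\notin J,\qquad s^{n+1}_k\in\{0,\sgn\bar z_k\}\ \text{ for all } k .
\end{equation}
The constants $C_i$ below depend only on $K$, $\gamma$, $J$ and $S$.

Let $u^0$ be close, $A=\supp s^1\subset T$ and $e=u^1-\bar u$.
The vector $e$ is supported in $T$.
For $k\in T\setminus A$ we have $e_k=-\bar u_k$.
If this is nonzero, then $k\in J$ and $|e_k|=\delta_k\le|z_k(u^0)-\bar z_k|$.
For $k\in A$ we have $(Me)_k=\bar q_k-s^1_kw_k$.
By \eqref{eq:close} this vanishes for $k\in S$.
Otherwise $k\in J$ and $\gamma|(Me)_k|=\delta_k\le|z_k(u^0)-\bar z_k|$.
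The map $e\mapsto(e_{T\setminus A},(Me)_A)$ is injective on $\R^T$, and there are finitely many sets $A\subset T$.
Hence
\[
  \norm e\le C_1\norm{u^0-\bar u}.
\]
If all gaps in $J$ vanish, the same computation gives $e=0$, and the theorem holds with $C=L$.

Now let $J\ne\emptyset$ and let $B=(M_{TT}^{-1})_{JJ}$ satisfy \eqref{eq:H}.
Since $|\bar q_k|\le w_k$ and $s^1_k\bar u_k\ge0$, we have
\[
  (|q^1_k|-w_k)_+\le\norm M\norm e,\qquad(-s^1_ku^1_k)_+\le\norm e .
\]
Thus $\theta_J\le C_2\norm{u^0-\bar u}$.
Suppose that $u^0,\dots,u^{m-1}$ are close, where $m\ge2$.
By \eqref{eq:close} the iteration is confined to $(J,T)$ up to step $m$, without jumps.
Lemma~\ref{lem:reduce} and Proposition~\ref{prop:bound} give
\[
  \norm{u^m-\bar u}\le\norm e+\norm{M_{TT}^{-1}}\,\theta_J\norm h\le C_3\norm{u^0-\bar u},
\]
with $C_3\ge1$ independent of $m$.
This estimate also holds for $m=1$.
With $C=LC_3$, induction shows that all iterates are close.
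By \eqref{eq:close} each index takes at most one nonzero sign, so Proposition~\ref{prop:count} applies with $\nu\le|J|$.
\end{proof}

\begin{remark}
The choice $J=\{k:\delta_k=0\}$ gives $\delta>0$ and recovers \cite[Theorem~3.13]{GL}.
The H-matrix hypothesis is automatic for $|J|\le2$, in agreement with the absence of cycles in dimension two~\cite{BG}.
So for every injective $K$ the two smallest gaps may be ignored.
Section~\ref{sec:cycle} shows that three may not.
\end{remark}

\section{Examples}\label{sec:examples}

All statements in this section are derived by hand and refer to exact arithmetic.

\subsection{Inverse integration}
In \cite[Section~4.1]{GL}, $K$ is $1/N$ times the lower triangular matrix of ones.
Let $N\ge2$ and let $Z$ be the matrix with ones on the first subdiagonal and zeros elsewhere.
Then $K^{-1}=N(I-Z)$, and
\[
  B=M^{-1}=N^2\begin{pmatrix}1&-1&&\\-1&2&\ddots&\\&\ddots&\ddots&-1\\&&-1&2\end{pmatrix}
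\]
is a Stieltjes matrix.
By Theorem~\ref{thm:global}, every $\gamma\ge2N^2$ gives termination within $2N+1$ steps from any starting point.
In particular, the loss of convergence for very large $\gamma$ reported in~\cite{GL} cannot occur for this matrix in exact arithmetic.

\emph{The bound on $\gamma$ is asymptotically sharp.}
The largest eigenvalue of $B$ is $\lambda=4N^2\cos^2\frac\pi{2N+1}$.
Its eigenvector $v$ has no zero entry, by the Perron--Frobenius theorem applied to $((-1)^{j+k}B_{jk})$.
Take $f=0$, $w_k=|v_k|$ and $u^0=\lambda v$.
Then $z(u^0)=(\lambda-\gamma)v$.
For $\gamma<\lambda/2$ we get $s^1=\sgn v$, $q^1=v$ and $u^1=-u^0$, so the iteration cycles.
For $N=500$ this happens for every $\gamma\le499\,995$, whereas $\gamma\ge500\,000$ is always safe.

\emph{The number of steps is sharp up to a factor of about two.}
Let $w_k=1$, $d_k=(k-1)^2/N^2$, $\bar q_k=1-d_k$ and $\bar u=\xi e_1$ with $\xi>0$.
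Define $f$ by $K^*f=M\bar u+\bar q$, so that \eqref{eq:kkt} holds at $\bar u$.
The entries of $M$ are positive.
For large $\xi$ the start $u^0=0$ therefore gives $s^1_k=1$ for all $k$.
If $s^n=1$ on $\{1,\dots,m\}$, then $q^n-\bar q=d$ on this set, and
\[
  u^n_k=\bar u_k-(Bd)_k>0\qquad\text{for } k<m .
\]
Hence $s^{n+1}=1$ on $\{1,\dots,m-1\}$.
It follows that $q^n_2=1\ne\bar q_2$ for $1\le n\le N-1$.
At least $N$ steps are needed, whatever the value of $\gamma$.

\emph{A compact operator on $\ell^2$.}
Let $x_k\in[0,1)$ be distinct points, possibly dense, and let $\rho\in\ell^2$ be positive.
Define $K:\ell^2\to L^2(0,1)$ by $Ku=\sum_k\rho_ku_k\mathbf 1_{[x_k,1]}$.
This operator is Hilbert--Schmidt.
It is injective, because $Ku$ is the distribution function of the finite measure with atoms $\rho_ku_k$ at $x_k$.
Order a finite set $J$ by increasing $x_k$.
Let $P$ be the diagonal matrix of the $\rho_k$, and let $D$ be the diagonal matrix of the distances from each point to the next one, or to $1$ for the last point.
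Then
\[
  M_{JJ}^{-1}=P^{-1}(I-Z)D^{-1}(I-Z)^{\top}P^{-1}
\]
is a Stieltjes matrix.
By Proposition~\ref{prop:stieltjes}, Theorem~\ref{thm:global}(ii) applies.

\subsection{Further inversely dominant matrices}
For $0<\beta\le1$ write $(1-x)^\beta=\sum_{l\ge0}\tau_lx^l$.
Then $\tau_0=1$, $\tau_1\le\tau_2\le\dots\le0$ and $\sum_{l\ge1}|\tau_l|=1$.

\emph{Abel's equation.}
The Gr\"unwald--Letnikov discretization of integration of order $\beta$ is given by $K^{-1}=N^\beta\sum_l\tau_lZ^l$.
For $i\ge1$,
\[
  N^{-2\beta}(M^{-1})_{k,k+i}=\sum_{l=0}^{k-1}\tau_l\tau_{l+i}\le\tau_i+|\tau_i|\sum_{l\ge1}|\tau_l|=0 .
\]
So $M^{-1}$ is a Stieltjes matrix, and $\gamma\ge2N^{2\beta}$ is sufficient.

\emph{Riesz potentials.}
Let $M=A^{-\beta}$ for a Stieltjes matrix $A$, such as the finite difference Dirichlet Laplacian in any space dimension.
Write $A=\norm A(I-P)$, where $P$ is entrywise nonnegative and $\norm P<1$.
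Then $M^{-1}=\norm A^\beta\sum_l\tau_lP^l$ is a Stieltjes matrix, and $\gamma\ge\norm A^\beta$ is sufficient.

\emph{Weakly coupled columns.}
Suppose that $\sum_{j\ne k}|M_{kj}|<\frac12M_{kk}$ for all $k$.
Write $M=D(I-R)$, where $D$ is the diagonal of $M$.
Then $M^{-1}D=I+\sum_{i\ge1}R^i$, and the series has maximum row sum norm less than $1$.
Hence $M^{-1}$ is an H-matrix with $h_k=M_{kk}$.

\subsection{A cycle next to the class of H-matrices}\label{sec:cycle}
The following family is modeled on the cycling example in~\cite{CHR}.
Let $0<b<1$ and choose $a>0$ with $\frac1{2-b}<a^2<\frac{1+b}2$. Put
\[
  B=\begin{pmatrix}1&a&-a\\a&1&-b\\-a&-b&1\end{pmatrix},\qquad
  v=\Bigl(-1,\ -\eta,\ \frac1a+\eta\Bigr)^{\!\top},
\]
with a small $\eta>0$.
The matrix $B$ is positive definite, as $a<1$ and $\det B=(1-b)(1+b-2a^2)>0$.
Moreover, $B+bI$ is an H-matrix: take $h=(x,1,1)$ with $\frac{2a}{1+b}<x<\frac1a$.

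Let $K=B^{-1/2}$, $w=(1,1,1)$ and $K^*f=w+\kappa Mv$ with $\kappa>0$.
With $d=w-q(u)$ we have $u=\kappa v+Bd$.
Fix any $\gamma>0$.
For small $\kappa$, Lemma~\ref{lem:rule} shows that a sign vector in $\{0,1\}^3$ is followed by another one.
An entry $1$ is kept exactly if $u_k>0$, and an entry $0$ becomes $1$ exactly if $d_k<0$.
Solving the linear systems and dividing by $\kappa$, we find
\begin{align*}
 s=(1,1,1):&\quad u_1=-1<0, && u_2=-\eta<0, && u_3=\tfrac1a+\eta>0,\\
 s=(0,0,1):&\quad d_1=\tfrac{1-a\eta}{1-a^2}>0, && d_2=\tfrac{\eta-a}{1-a^2}<0, && u_3=\tfrac{1-a^2(2-b)}{a(1-a^2)}+O(\eta)<0,\\
 s=(0,1,0):&\quad d_1=\tfrac{-a\eta}{1-a^2}<0, && u_2=\tfrac ba+O(\eta)>0, && d_3=-\tfrac1a+O(\eta)<0 .
\end{align*}
So these three sign vectors form a cycle.
Since $b$ is arbitrarily small, Theorem~\ref{thm:global} fails, for every $\gamma$, at matrices arbitrarily close to the H-matrices.

The minimizer is $\bar u=\kappa\,(0,\ a-\eta,\ \frac1a-a+\eta)$, with $d=\kappa e_1$.
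The cycle lies within distance $O(\kappa)$ of $\bar u$, while $K$, $\gamma$ and $S$ do not depend on $\kappa$.
Hence the H-matrix hypothesis in Theorem~\ref{thm:local} cannot be dropped for $|J|=3$.

\section{Conclusion}

For inversely dominant operators and a sufficiently large thresholding parameter, the semismooth Newton method needs no globalization.
It terminates after a number of steps that is linear in the number of indices involved.
This accounts for the robustness observed in~\cite{GL} for inverse integration and locates the critical value of $\gamma$ for that example.
For general injective operators we obtain a larger neighborhood of convergence, and cycles rule out a global statement.
We do not claim that inverse dominance is necessary for a given $K$, and the global theorem does not explain the deblurring and compressed sensing experiments of~\cite{GL}.
A description of all operators for which the plain iteration converges globally remains open.

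\end{document}
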